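\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Refinement}{Refinement}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Which Charges Should Be Tried Together?\\ Timing, Aggregation, and the Cost of Deterrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study how a court should combine accusations when offenses and public yes-or-no reports are interleaved on an exogenous, possibly random, calendar. The potential offender adapts to past reports. Witnesses may lie, fear retaliation, and have bounded credibility. Our results concern the limit of large punishments, under a tail condition on witnesses' preferences, and equilibria with monotone testimony and proper off-path beliefs. (i) Among all adjudication rules that deter, the least expected punishment of an innocent person equals the value of a scheduling problem: select offenses as they arise, never holding two that await a report, so as to maximize their expected total weight. (ii) With identical offenses and a deterministic calendar, Bayesian judges attain this bound in some equilibrium, by aggregating probabilities within episodes of overlapping offenses and trying episodes separately. (iii) If, in addition, all opportunities precede all reports, a joint trial that stops at the first witness who does not accuse yields the single-witness crime rate in every equilibrium with monotone verdicts and no conviction without accusation. Every monotone rule that uses two or more simultaneous reports and meets the same standard of proof yields strictly more crime.

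\medskip
\noindent\textbf{Keywords:} joinder, soft evidence, deterrence, reporting delays, wrongful punishment.\\
\textbf{JEL Codes:} D82, D83, K41, K42.

\section{Introduction}

A court that faces several charges against one person must decide which of them to consider together. Under the \emph{distinct probabilities principle} (DPP), a conviction requires that some particular charge meet the standard of proof. Under the \emph{aggregate probabilities principle} (APP) of Harel and Porat (2009), it is enough that the defendant be sufficiently likely to have committed one offense or another.

Pei and Strulovici (2020) observed that the choice between these principles changes both the offenses that are committed and the meaning of testimony. In their model, APP with a severe punishment leads an offender to limit himself to one victim. The victim then expects to accuse alone, testimony loses its credibility, and deterrence fails. Their offender chooses all offenses at once and their witnesses report simultaneously. They argue informally that the same difficulty arises when reports are sequential.

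Misconduct, however, often takes place over a career, and accusations surface while further offenses are still being contemplated. A court can also do many things between pooling all charges and pooling none. This paper asks which way of combining accusations is best, for an arbitrary timing of offenses and public reports.

Consider a manager with twelve opportunities to offend, each worth $1$ to him. Suppose that a victim is five times as likely to accuse him as a witness who saw nothing. An offense can then multiply his expected punishment by at most five. To deter it, the court must impose an expected punishment of $1/4$ on him even when he is innocent. Twelve separate trials impose $3$. We show that no rule does better if each report is public before the next opportunity. If two further opportunities pass before each report, the minimum is $1$, and it is attained by four trials of three charges each. If all opportunities precede all reports, the minimum is $1/4$, and it is attained by a single trial under APP.

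In our model the likelihood ratio of an accusation is endogenous. It depends on the adjudication rule and on what each witness infers about the others. We assume that the ratio for a lone witness $i$ tends to a finite limit $R_i$ as her influence on the verdict vanishes, and that her willingness to accuse has a regularly varying tail. Both properties hold with normal taste shocks and retaliation costs whose density is positive at zero. We study large punishments. We restrict attention to equilibria in which victims accuse at least as often as non-victims, and in which an unexpected offense is attributed to the offender's best plan that contains it.

Theorem \ref{T1} is our main result. Call an offense \emph{pending} from the date at which it can be committed to the date at which its witness reports. Give it the weight $v_i/(R_i-1)$, where $v_i$ is the offender's benefit. Imagine selecting offenses as they arise, with no two selected offenses pending at once. The largest expected weight that can be selected is exactly the least expected punishment that a deterring rule must impose on an innocent person. The minimum is attained by committing to a simple rule: the first accusation opens a case, the case covers the charges then pending, and conviction requires that all their witnesses accuse.

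Separate trials are therefore optimal if and only if no two offenses are ever pending together. Over a long career with identical offenses and independent, identically distributed, bounded delays, they punish the innocent $1+\tau$ times as much as necessary, where $\tau$ is the mean number of further opportunities that pass before a report.

The main difficulty is the lower bound. A victim who believes that others were victimized expects support, and her accusation can then have a likelihood ratio well above $R_i$. A court might try to cultivate such beliefs. We show that the offender defeats the attempt, because he avoids the combinations of offenses that would make his victims more influential.

Theorems \ref{T2} and \ref{T3} dispense with commitment when offenses are identical and the calendar is deterministic. Divide the charges into \emph{episodes} of overlapping offenses and hold one trial per episode. Let each judge hear witnesses until one declines to accuse, and then apply APP. This procedure has an equilibrium that attains the bound. When there is a single episode, as in Pei and Strulovici's timing of offenses, the bound is attained in every equilibrium with monotone verdicts and no conviction without accusation. The expected number of offenses is then that of the game with one witness. In the example, under the preponderance standard, it is $1/6$, against $2$ under separate trials. Proposition \ref{P2} shows that no rule meeting the standard of proof has less crime, and that every monotone rule based on simultaneous reports has strictly more.

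\paragraph{Related Literature:} The players, the payoffs, and the strategic comparison of APP and DPP come from Pei and Strulovici (2020). In a revision with heterogeneous retaliation risk, Pei and Strulovici (2021) minimize the expected number of offenses subject to a cap on the fraction of wrongful convictions. They find that the optimum in their reporting game is attained by one of the two principles. Section \ref{S4} uses their criterion. We add public testimony and an offender who learns from it, and find that the optimal degree of aggregation ranges from none to complete. Schauer and Zeckhauser (1996) and Harel and Porat (2009) make the legal case for aggregation.

The idea that delayed information allows one punishment to deter many deviations is due to Abreu, Milgrom, and Pearce (1991), as is the cost formula $v/(R-1)$. Related forces appear in Laux (2001) and Fuchs (2007). Holmstr\"om and Milgrom (1987) show that an agent who observes his performance as he goes calls for linear incentives, and Fudenberg, Ishii, and Kominers (2014) prove folk theorems with random observation lags. Monitoring is exogenous in these papers. We obtain the exact limiting cost for arbitrary overlapping and random lags, with signals sent by witnesses who respond to the rule. For deterministic calendars, Lemma \ref{Lw} is the classical duality between stable sets and clique covers of interval graphs (Golumbic 1980). Gong and Toriello (2026) study a related stochastic scheduling problem.

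Lee and Suen (2020) and Cheng and Hsiaw (2022) analyze corroboration among accusers, Chassang and Padr\'o i Miquel (2019) analyze intimidation, and Pisanelli and Vaccari (2026) study the linking of evidence across perpetrators. In Dekel and Piccione (2000), the order of votes is irrelevant under unanimity because voters condition on being pivotal. Order matters here because an accuser also suffers when she is not pivotal.

\section{Model}\label{S2}

\paragraph{Overview:} A potential offender (the \emph{principal}) meets $n$ opportunities to offend. Each has its own witness (an \emph{agent}), who later states in public whether she accuses him. At the end, the public record determines his punishment. We call an agent a \emph{victim} if her offense was committed.

\subsection{Baseline Model}

\paragraph{Timing:} A \emph{calendar} assigns the dates $1,\dots,2n$ to $2n$ events: for each agent $i$, an opportunity at date $s_i$ and a report at a later date $t_i$. The calendar has an arbitrary, commonly known distribution and is independent of everything else. Its events are observed as they occur. Offense $i$ is \emph{pending} at date $t$ if $s_i<t\le t_i$, whether or not it was committed.

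The \emph{record} lists the calendar events and the reports made so far. It is \emph{quiet} if it contains no accusation. We consider only records whose calendar events have positive probability. At date $s_i$, the principal sees the record and privately chooses whether to offend, $\theta_i\in\{0,1\}$. At date $t_i$, agent $i$ sees the record, $\theta_i$, a taste shock $\omega_i$, and a retaliation cost $c_i>0$. She then chooses whether to accuse, $a_i\in\{0,1\}$. The pairs $(\omega_i,c_i)$ are private and independent across agents.

\paragraph{Payoffs:} An \emph{adjudication rule} assigns to each final record an expected number of sentences $Q\in[0,n]$ and, for each $i$, a probability $\rho_i\le\min\{Q,1\}$ that the proceeding in which $i$ testifies ends in a conviction. The payoffs of the principal and of agent $i$ are
\begin{equation}
\sum_{i=1}^n v_i\theta_i-LQ
\qquad\text{and}\qquad
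(b\theta_i-\omega_i)Q-c_ia_i(1-\rho_i),
\end{equation}
where $v_i$, $b$, and $L$ are positive. A \emph{single-verdict} rule has $\rho_i=Q\le1$ for all $i$. For such rules the agents' payoffs are those in Pei and Strulovici's main analysis, up to a term that they cannot affect and with a random retaliation cost. The larger class also allows several trials with cumulative sentences.

\paragraph{Type Distributions:} Let $z_i=(b\theta_i-\omega_i)/c_i$ and $G_{i,\theta}(z)=\Pr(z_i>z\mid\theta_i=\theta)$. Suppose that agent $i$ expects $A$ sentences if she accuses and $Z$ if she does not, and that $\rho$ is her expectation of $\rho_i$ if she accuses. She then strictly prefers to accuse if and only if
\begin{equation}\label{cut}
z_i(A-Z)>1-\rho .
\end{equation}
The following assumption is maintained throughout.

\begin{Assumption}\label{A1}
For every $i$, the functions $G_{i,\theta}$ are continuous and $0<G_{i,0}(z)<G_{i,1}(z)<1$ for all $z\ge0$. There are $R_i\in(1,\infty)$ and $\gamma_i>0$ such that, as $z\to\infty$,
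\[
\frac{G_{i,1}(z)}{G_{i,0}(z)}\to R_i
\qquad\text{and}\qquad
\frac{G_{i,0}(\lambda z)}{G_{i,0}(z)}\to\lambda^{-\gamma_i}\quad\text{for every }\lambda>0 .
\]
\end{Assumption}

For example, let $\omega_i$ be normal and let $c_i$ be independent of it, with a bounded density that is continuous and positive at zero. By dominated convergence, $zG_{i,\theta}(z)$ tends to the density at zero times $\E(b\theta-\omega_i)^+$. The assumption thus holds with $\gamma_i=1$ and $R_i=\E(b-\omega_i)^+/\E(-\omega_i)^+$.

Offenses are \emph{identical} if $v_i=1$ for all $i$ and $G_{i,\theta}$ does not depend on $i$. We then drop the index $i$.

\paragraph{Solution Concept:} A \emph{plan} $\sigma$ specifies a choice $\sigma(g)\in\{0,1\}$ at every record $g$ that ends with an opportunity. The plan that never offends is denoted by $\emptyset$. Given the rule and the agents' strategies, let $U(\sigma)$ be the principal's expected payoff and $C(\sigma)=L\,\E[Q\mid\sigma]$ his expected punishment. Both extend linearly to mixed plans.

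An agent whose opportunity arose at $g$ and who observes $\theta$ holds a \emph{conjecture} $\nu(g,\theta)$, which is a distribution over plans with $\sigma(g)=\theta$. We require that the principal's mixed plan $\mu$ maximize $U$, and that $\nu(g,\theta)=\mu(\cdot\mid\sigma(g)=\theta)$ whenever this conditional is defined. At every record, the reporting agent best responds to a belief over plans. This belief is her conjecture updated by Bayes' rule whenever the record has positive probability under the conjecture. An \emph{equilibrium} satisfies these conditions and two refinements.

\begin{Refinement}[Monotone Testimony]\label{R1}
At every record, the reporting agent is at least as likely to accuse when she is a victim as when she is not.
\end{Refinement}

\begin{Refinement}[Proper Conjectures]\label{R2}
Each $\nu(g,\theta)$ is supported on plans that maximize $U$ subject to $\sigma(g)=\theta$.
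\end{Refinement}

Both have counterparts in Pei and Strulovici (2020). The first holds in all their equilibria, by their Lemma 2.1. The second matters only after an unexpected choice by the principal. It is the restriction that properness (Myerson 1978) places on beliefs about his mistakes.

\paragraph{Trials:} Some of our results replace the committed rule by judges. A \emph{trial} concerns a set $B$ of offenses. Its judge hears their witnesses in calendar order and closes the hearing at the first one who does not accuse. The judge thus learns the number $N$ of consecutive accusations, and convicts with probability $q_B(N)$. When the offenses are partitioned into trials, $Q$ is the sum of these probabilities and $\rho_i$ is the one for $i$'s trial.

Let $\pi^*\in(0,1)$ be the standard of proof and let $l^*=\pi^*/(1-\pi^*)$. In an equilibrium with trials we also require APP: at every $N$ that has positive probability,
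\begin{equation}\label{app}
q_B(N)=\begin{cases}1&\text{if }\Pr(\max_{i\in B}\theta_i=1\mid N)>\pi^*,\\ 0&\text{if }\Pr(\max_{i\in B}\theta_i=1\mid N)<\pi^*.\end{cases}
\end{equation}
Following Pei and Strulovici, we further require that $q_B(0)=0$ and that $q_B$ be nondecreasing.

\paragraph{Objective:} The \emph{cost of deterrence} is $W=C(\emptyset)$, the expected punishment of a principal who never offends. We fix all other primitives and let $L\to\infty$, allowing the rule to vary with $L$. A sequence of rules and equilibria is \emph{deterring} if $U(\mu)-U(\emptyset)\to0$. This holds, in particular, if the principal chooses never to offend with positive probability.

Our first lemma records a consequence of public testimony. If any record leads to a substantial punishment, agents with a grudge can steer toward it one after another.

\begin{Lemma}\label{Lc}
For every $\eta>0$ there is $f(\eta)>0$, independent of $L$ and of the rule, with the following property. If $Q\ge\eta$ at some final record, then in every equilibrium $\E[Q\mid\sigma]\ge f(\eta)$ for every plan $\sigma$.
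\end{Lemma}

The proof is in Appendix A.

\subsection{Discussion of the Assumptions}

\paragraph{Bounded Credibility:} Assumption \ref{A1} excludes the specification of Pei and Strulovici (2020), in which normal shocks and a common retaliation cost give $R=\infty$. We also have no behavioral agents. Our results therefore do not contradict their theorems. Proposition \ref{P2} compares simultaneous and public testimony under one set of assumptions.

\paragraph{Reports:} Each agent sends one binary message at an exogenous date, such as an exit interview or the end of a contract. We optimize over all ways of using these messages. We do not consider agents who choose when to speak, or confidential devices such as the escrows of Ayres and Unkovic (2012).

\section{Main Results}\label{S3}

\subsection{Benchmark: Separate Trials}

We represent DPP by one trial per charge.\footnote{Pei and Strulovici (2020) let a DPP judge see all reports. They show that with two simultaneous witnesses, offenses are then independent and convictions are linear in accusations. Our benchmark has the same two features. We do not characterize the other equilibria that such a judge might sustain in our dynamic game, although our lower bounds apply to all rules.} Define
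\[
d_i=\frac{v_i}{R_i-1},\qquad F_{i,\theta}(r)=G_{i,\theta}\Big(\frac{1-r}{r}\Big)\ \text{ for }r\in(0,1],\qquad F_{i,\theta}(0)=0 .
\]
By (\ref{cut}), $F_{i,\theta}(r)$ is the probability of an accusation when silence leads to acquittal and accusing leads to conviction with probability $r$.

\begin{Proposition}\label{P1}
For every calendar distribution and every large $L$, separate trials have an equilibrium in which offenses are independent and never offending is optimal. Along these equilibria, $W\to\sum_id_i$ and $\Pr(\theta_i=1)\to l^*/(l^*+R_i)$.
\end{Proposition}

\begin{proof}
The function $q\,(F_{i,1}(q)-F_{i,0}(q))$ is continuous, vanishes at zero, and is positive on $(0,1]$. For large $L$ it equals $v_i/L$ at some $q_i$, and $q_i\to0$. Let judge $i$ convict with probability $q_i$ after an accusation, and let $I_i=F_{i,1}(q_i)/F_{i,0}(q_i)$, which tends to $R_i$. The principal is indifferent at every opportunity. If he offends independently with odds $l^*/I_i$, an accusation brings the posterior to $\pi^*$ and silence leaves it lower. Trial $i$ contributes $Lq_iF_{i,0}(q_i)=v_i/(I_i-1)$ to $W$.
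\end{proof}

With identical offenses we call $\underline\pi=l^*/(l^*+R)$ the \emph{single-witness crime rate}.

\subsection{Arbitrary Calendars: The Minimal Cost of Deterrence}

A \emph{selection policy} decides at each opportunity whether to select that offense, using only the calendar observed so far. It may select an offense only when no previously selected offense is pending. Let
\begin{equation}\label{M}
M=\max_{\text{selection policies}}\ \E\Big[\sum_{i\text{ selected}}d_i\Big].
\end{equation}

A \emph{pending-charges rule} is a single-verdict rule of the following form. The first accusation opens a case. The members of the case are the agents whose offenses are pending at that date, including the accuser. If all members accuse, the principal is convicted with a probability that depends on the calendar up to the opening of the case. Otherwise he is acquitted.

\begin{Theorem}\label{T1}
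Fix any number of agents and any calendar distribution, and let $L\to\infty$.
\begin{enumerate}
\item \textbf{Lower Bound:} Every deterring sequence of rules and equilibria has $\liminf W\ge M$. So does every sequence along which the expected number of offenses vanishes.
\item \textbf{Optimal Rule:} There is a deterring sequence of pending-charges rules and equilibria, defined for all large $L$, along which $W\to M$ and the expected number of offenses vanishes.
\end{enumerate}
\end{Theorem}

The proof is in Appendix B. We describe its three steps.

\paragraph{Step 1: The Cost of Deterring One Offense} Let $g$ be a quiet record that ends with the opportunity of agent $j$, and let $p_g$ be the probability of its calendar events. Let
\[
W_g=L\,\E\big[Q\,\mathbf 1\{g\text{ occurs and }a_j=1\}\,\big|\,\emptyset\big].
\]

\begin{Lemma}\label{Lk}
Along every deterring sequence with $W$ bounded, $\liminf W_g\ge p_gd_j$.
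\end{Lemma}

This would be easy if the likelihood ratio of $j$'s accusation never exceeded $R_j$. The ratio does exceed $R_j$ when a victim expects to have appreciably more influence than a non-victim. But a victim reasons that the principal chose her as part of his best plan. That plan cannot make her much more influential on average than she would be as the only victim, since he would otherwise have preferred to target her alone. By Refinement \ref{R1}, other offenses cannot make her accusation much less effective at any record. An upper bound on the average and a lower bound at each record together imply that the records at which she is unusually credible carry negligible weight.

\paragraph{Step 2: Adding Up Costs} Suppose that $j$ reports before the opportunity of $k$. A punishment that follows an accusation by $j$ cannot deter offense $k$ once the principal has seen that $j$ was silent. The events defining $W_g$ are therefore disjoint across the offenses chosen by a selection policy. Summing over them gives the lower bound.

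\paragraph{Step 3: Sharing Punishments} A punishment that requires accusations by all pending witnesses deters all their offenses at once. The next lemma shows that such punishments can be spread over the calendar at total cost $M$, without knowledge of the future.

\begin{Lemma}\label{Lw}
There are weights $w_t\ge0$, defined at report dates and depending only on the calendar up to $t$, such that $\E\sum_tw_t=M$ and, for every $i$,
\[
\E\Big[\sum_{s_i<t\le t_i}w_t\ \Big|\ \text{calendar up to }s_i\Big]\ge d_i .
\]
\end{Lemma}

We choose the conviction probabilities so that cases opened at date $t$ impose an expected punishment slightly above $w_t$ on an innocent principal. He then commits no offense while the record is quiet, and the record stays quiet with probability close to one.

\medskip
Theorem \ref{T1} measures the loss from separating charges.

\begin{Corollary}\label{C1}
\begin{enumerate}
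\item The separate trials of Proposition \ref{P1} attain $M$ if and only if, with probability one, no two offenses are pending at the same date.
\item Let offenses be identical. Let opportunity $i$ arise in period $i$ and its report come at the end of period $i+\ell_i$, with ties broken by index. If the $\ell_i$ are i.i.d.\ on $\{0,\dots,\bar\ell\}$ with mean $\tau$, then
\[
\frac{n}{1+\tau}\le(R-1)M\le\frac{n+\bar\ell}{1+\tau}.
\]
Hence the ratio of the limiting cost of separate trials to $M$ tends to $1+\tau$ as $n\to\infty$.
\end{enumerate}
\end{Corollary}

\begin{proof}
We have $M=\sum_id_i$ exactly when every offense can always be selected. For the second statement, the decision to select $i$ is independent of $\ell_i$. The expected total length of the selected blocks $\{i,\dots,i+\ell_i\}$ is thus $1+\tau$ times their expected number. These blocks are disjoint subsets of $\{1,\dots,n+\bar\ell\}$, and they cover $\{1,\dots,n\}$ under the policy that selects whenever it can.
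\end{proof}

\subsection{One Episode: Aggregating Probabilities in a Joint Trial}

The rule in Theorem \ref{T1} requires commitment, since it convicts in a world where offenses are vanishingly rare. We now turn to judges who follow their beliefs.

\begin{Theorem}\label{T2}
Suppose that offenses are identical, the calendar is deterministic, all opportunities precede all reports, and all $n$ charges are heard in one trial. For every large $L$ an equilibrium exists, and the following hold.
\begin{enumerate}
\item \textbf{At Most One Offense:} In every equilibrium, the principal never commits more than one offense.
\item \textbf{Single-Witness Crime Rate:} Along every sequence of equilibria with $L\to\infty$, the probability of an offense converges to $\underline\pi$.
\item \textbf{Minimal Cost:} Along every such sequence, $W\to1/(R-1)=M$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix C. Relative to separate trials, the joint trial divides both the expected number of offenses and the punishment of the innocent by $n$.

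Offenses are mutually exclusive, just as in Pei and Strulovici (2020), but this no longer damages testimony. Consider the last agent whom the principal ever targets. She has heard the earlier witnesses and knows that the later ones saw nothing. Her own observation thus tells her nothing about the support she will receive, and her accusation has a likelihood ratio close to $R$. Conviction requires accusations by her and by all her predecessors, so the principal targets the least credible of these agents. Since he is willing to target her, none of them is less credible than she is.

\subsection{Many Episodes: Joinder and Severance}

Fix a deterministic calendar. The first \emph{episode} consists of the offenses pending at the earliest report. Remove these offenses and repeat the construction to obtain the second episode, and so on. Let $m$ be the number of episodes.

\begin{Theorem}\label{T3}
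Suppose that offenses are identical and the calendar is deterministic. Then $M=m/(R-1)$. If each episode is heard in its own trial, then for every large $L$ there is an equilibrium in which never offending is optimal, and these equilibria have the following properties as $L\to\infty$.
\begin{enumerate}
\item \textbf{Minimal Cost without Commitment:} $W\to M$.
\item \textbf{Crime Proportional to Episodes:} The expected number of offenses converges to $m\underline\pi$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix D. The procedure applies APP within episodes and DPP across them, and it reduces to the two principles when $m=1$ and $m=n$. The episodes depend only on dates. A court can form them without knowing the witnesses' preferences, the size of the punishment, or the standard of proof.

\section{Crime Rates under Public and Simultaneous Testimony}\label{S4}

We now evaluate the joint trial by the criterion of Pei and Strulovici (2021). Keep the offenses and the calendar of Theorem \ref{T2}, and let $K=\sum_i\theta_i$. A single-verdict rule and an equilibrium \emph{meet the standard of proof} if at most a fraction $1-\pi^*$ of convictions are wrongful:
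\begin{equation}\label{std}
\E[Q\,\mathbf 1\{K=0\}]\le(1-\pi^*)\,\E[Q].
\end{equation}
This is true of verdicts reached under APP or DPP, and of many committed rules that no Bayesian judge would follow. By \emph{simultaneous testimony} we mean the same game and solution concept, except that agents do not observe one another's reports.

\begin{Proposition}\label{P2}
In this setting, consider any sequence of single-verdict rules and equilibria that meet the standard of proof, with $L\to\infty$.
\begin{enumerate}
\item With public testimony, $\liminf\E[K]\ge\underline\pi$.
\item With simultaneous testimony, $n\ge2$, and $Q$ nondecreasing in accusations, $\liminf\E[K]>\underline\pi$.
\end{enumerate}
\end{Proposition}

The proof is in Appendix E. By Theorem \ref{T2}, the joint trial attains the first bound. An uncommitted judge who applies APP to public testimony thus achieves less crime than a designer who can commit to any monotone rule meeting the standard but must use simultaneous reports.

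To reach $\underline\pi$, a rule must make every witness essential for conviction and keep every witness fully credible. Under simultaneous testimony these requirements conflict. Some non-victim must suspect that another agent is a victim, and the prospect of that agent's support encourages a false accusation. Under public testimony she waits to see whether the support has come.

\section{Concluding Remarks}

\paragraph{Who Should Learn of an Accusation:} Disclosure has opposite effects depending on who receives it. When witnesses learn of earlier reports, the court can demand corroboration without weakening their testimony. When the principal learns of reports before his next opportunity, the court must start a new episode. The case for aggregation is strongest for misconduct that is reported long after the fact by witnesses who can hear one another.

\paragraph{Size of the Punishment:} The optimal rules require accusations from all members of a case, including those who saw nothing. Convictions are therefore rare, and our limits hold the number of agents fixed as $L$ grows. We have no bound on the required punishment that is uniform in the size of a case.

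\paragraph{Remaining Questions:} With random calendars or unequal offenses, we attain $M$ only with commitment. With several episodes, we construct an optimal equilibrium but do not show that all equilibria are optimal. We also do not know whether the lower bound survives without Refinement \ref{R1}.

\appendix

\section{Proof of Lemma \ref{Lc}}

Given a record $h$, a plan $\sigma$ determines all past and future offenses as functions of the record. Let $V(h\mid\sigma)$ be the resulting expectation of $Q$ from $h$ onward. We show by backward induction that there are numbers $f_h(\eta)>0$, independent of $L$ and of the rule, such that $V(h\mid\sigma)\ge f_h(\eta)$ for all $\sigma$ whenever some final record extending $h$ has $Q\ge\eta$. There are finitely many records, so we may take minima over the cases below.

At a final record take $f_h(\eta)=\eta$. If a calendar event comes next, multiply the bound for the appropriate successor by its probability.

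Suppose that agent $i$ reports next. Let $h'$ be a successor that leads to $Q\ge\eta$, let $h''$ be the other successor, and put $\eta'=f_{h'}(\eta)$. If some extension of $h''$ has $Q\ge\eta'/2$, then $V(h\mid\sigma)\ge\min\{\eta',f_{h''}(\eta'/2)\}$. Otherwise, under any belief, $h'$ yields at least $\eta'/2$ more expected sentences than $h''$. By (\ref{cut}), the agent chooses $h'$ whenever $z_i>2/\eta'$. Hence $V(h\mid\sigma)\ge\eta'G_{i,0}(2/\eta')$. \qed

\section{Proof of Theorem \ref{T1}}

\subsection{Preliminary Bounds}

Take a sequence of rules and equilibria with $L\to\infty$ and $W$ bounded. Since $\E[Q\mid\emptyset]=W/L\to0$, Lemma \ref{Lc} shows that the maximum $\bar Q$ of $Q$ over final records tends to zero. By (\ref{cut}), an accusation requires $|z_i|\bar Q\ge1-\bar Q$. All accusation probabilities, at all records, are therefore bounded by some $\varepsilon\to0$. In particular, under every plan the final record is quiet with probability tending to one.

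Let $\beta=(1-\varepsilon)^n$, which tends to one. For every plan $\sigma$, record $h$, and extension $h'$ of $h$,
\begin{equation}\label{B1}
\Pr(h'\mid h,\sigma)\ge\beta\Pr(h'\mid h,\emptyset).
\end{equation}
Indeed, each accusation is at least as likely under $\sigma$ as under $\emptyset$ by Refinement \ref{R1}, and each silence has probability at least $1-\varepsilon$.

It follows that $C(\mu)\ge\beta W$, so $0\le U(\mu)-U(\emptyset)\le\E\sum_iv_i\theta_i+(1-\beta)W$. A sequence with bounded $W$ and vanishing offenses is thus deterring.

\subsection{Proof of Lemma \ref{Lk}}

Let $H$ be the set of records extending $g$ at which $j$ is about to report. For $h\in H$, let $x_h\le y_h$ be her accusation probabilities as a non-victim and as a victim. For a mixed plan $\nu$, let $P^\nu_h$ be the probability of $h$. When it is positive, let $A^\nu_h$ and $Z^\nu_h$ be the expectations of $Q$ after an accusation and after silence, under $\nu$ updated on $h$. We omit the superscript when $\nu=\emptyset$, and sums omit records of probability zero.

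Let $H_+=\{h\in H:P_h>0,\ A_h>0\}$. By (\ref{B1}), and because silence has probability at least $1-\varepsilon$,
\begin{equation}\label{B2}
P^\nu_h\ge\beta P_h\ \text{ and }\ A^\nu_h\ge\beta A_h\ \text{ on }H_+,
\qquad\quad
L\sum_{H}P^\nu_hZ^\nu_h\le\frac{C(\nu)}{1-\varepsilon}.
\end{equation}
Define
\[
X=L\sum_{H_+}P_hx_hA_h=W_g,\qquad Y=L\sum_{H_+}P_hy_hA_h .
\]

\paragraph{The Isolated Offense:} Let $e$ be the plan that offends at $g$ only. By (\ref{B2}),
\[
C(e)-W=L\sum_HP_h(y_h-x_h)(A_h-Z_h)=Y-X+o(1).
\]
The expected benefit of $e$ is $p_gv_j+o(1)$. Since $U(e)\le U(\mu)=-W+o(1)$,
\begin{equation}\label{B3}
Y-X\ge p_gv_j-o(1).
\end{equation}
In particular, $Y$ is bounded away from zero. We do not yet know that it is bounded above.

\paragraph{The Victim's Conjecture:} Write $\nu^1=\nu(g,1)$ and $\nu^0=\nu(g,0)$, and use the superscripts $1$ and $0$ for these mixed plans. Refinement \ref{R2} gives $U(\nu^1)\ge U(e)$ and $U(\nu^0)\ge U(\emptyset)$. Benefits are bounded, so $C(\nu^1)=O(Y)$ and $C(\nu^0)=O(1)$.

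Obtain $\nu'$ from $\nu^1$ by removing the offense at $g$. Then $U(\nu')\le U(\emptyset)+o(1)$, and therefore
\[
U(\nu^1)-U(\nu')\ge U(e)-U(\emptyset)-o(1).
\]
The record is quiet with probability tending to one, so the difference in benefits on each side is $p_gv_j+o(1)$. Hence $C(\nu^1)-C(\nu')\le Y-X+o(1)$. Removing the offense affects the distribution of records only through $j$'s report, so
\[
C(\nu^1)-C(\nu')=L\sum_HP^1_h(y_h-x_h)(A^1_h-Z^1_h)\ge\beta L\sum_{H_+}P_h(y_h-x_h)A^1_h-o(Y),
\]
where we used (\ref{B2}) and $0\le y_h-x_h\le\varepsilon$. Thus $L\sum_{H_+}P_h(y_h-x_h)A^1_h\le Y-X+o(Y)$. Subtracting $\beta(Y-X)$ gives
\begin{equation}\label{B4}
L\sum_{H_+}P_h(y_h-x_h)(A^1_h-\beta A_h)=o(Y).
\end{equation}
Every term in this sum is nonnegative.

\paragraph{Bounding Credibility:} Fix $\eta\in(0,1/2)$ and let $R'=R_j\big(\frac{1+2\eta}{1-2\eta}\big)^{\gamma_j}+\eta$. Call $h\in H_+$ \emph{regular} if
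\[
A^1_h\le(1+\eta)A_h\qquad\text{and}\qquad Z^1_h+Z^0_h\le\eta A_h .
\]
On $H_+$ both conjectures are updated by Bayes' rule. At a regular record and for large $L$, we have $0<A^1_h-Z^1_h\le(1+\eta)A_h$ and $A^0_h-Z^0_h\ge(1-2\eta)A_h$. Since $0\le\rho\le\bar Q\to0$, condition (\ref{cut}) gives
\[
y_h\le G_{j,1}\Big(\frac1{(1+2\eta)A_h}\Big),\qquad x_h\ge G_{j,0}\Big(\frac1{(1-2\eta)A_h}\Big).
\]
As $A_h\le\bar Q\to0$, Assumption \ref{A1} implies that $y_h\le R'x_h$ at all regular records for large $L$.

A record with $y_h>R'x_h$ must therefore violate one of the two conditions. By (\ref{B2}), the records that violate the second contribute to $Y$ at most
\[
\frac{\varepsilon}{\eta}\,L\sum_{H_+}P_h(Z^1_h+Z^0_h)\le\frac{\varepsilon\,\big(C(\nu^1)+C(\nu^0)\big)}{\eta\beta(1-\varepsilon)}=o(Y).
\]
If $y_h>R'x_h$ and the first condition fails, then $(y_h-x_h)(A^1_h-\beta A_h)\ge(1-1/R')\,\eta\,y_hA_h$. By (\ref{B4}), these records also contribute $o(Y)$.

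Hence $Y\le R'X+o(Y)$. Since $X\le W$, it follows that $Y$ is bounded and that $Y\le R'X+o(1)$. Now (\ref{B3}) gives $\liminf X\ge p_gv_j/(R'-1)$. Letting $\eta\to0$ proves the lemma. \qed

\subsection{Proof of Statement 1}

We may assume that $\liminf W$ is finite and pass to a subsequence that attains it. By Section B.1, the subsequence is deterring under either hypothesis.

Fix an optimal deterministic selection policy, and let $\mathcal G$ be the set of quiet records at whose last event it selects an offense. For $g\in\mathcal G$, consider the event that $g$ occurs and the corresponding agent accuses. If $g$ and a later record $g'\in\mathcal G$ both occur, the agent selected at $g$ has reported before $g'$. Since $g'$ is quiet, she did not accuse. These events are therefore disjoint, and Lemma \ref{Lk} gives
\[
\liminf W\ge\sum_{g\in\mathcal G}\liminf W_g\ge\sum_{g\in\mathcal G}p_g\,d_{j(g)}=M,
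\]
where $j(g)$ is the agent whose opportunity ends $g$. \qed

\subsection{Proof of Lemma \ref{Lw}}

Let $\E_t$ denote expectation given the calendar up to date $t$. Let $M_t$ be the conditional value of problem (\ref{M}) when only opportunities after $t$ may be selected. Then $M_0=M$ and $M_{2n}=0$. Put $\alpha_t=0$ at report dates and
\[
\alpha_{s_i}=\big(d_i+\E_{s_i}M_{t_i}-M_{s_i}\big)^+ .
\]
Selecting $i$ yields $d_i+\E_{s_i}M_{t_i}$ and passing yields $M_{s_i}$, so $M_{t-1}=\E_{t-1}[M_t+\alpha_t]$. Thus $M_t+\sum_{u\le t}\alpha_u$ is a martingale. This gives $\E\sum_u\alpha_u=M$ and, by optional stopping,
\[
\E_{s_i}\sum_{s_i\le u\le t_i}\alpha_u=\alpha_{s_i}+M_{s_i}-\E_{s_i}M_{t_i}\ge d_i .
\]
Move each $\alpha_u$ to the first report date at or after $u$, and let $w_t$ be the total moved to $t$. The last date is a report date, so the sum is preserved. Everything located in $[s_i,t_i]$ is moved into $(s_i,t_i]$, which gives the required inequality. \qed

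\subsection{Proof of Statement 2}

Fix $\eta>0$ and put $\tilde w_t=w_t+\eta$ at each of the $n$ report dates. We construct a rule and strategies under which every agent believes that no offense other than her own is committed at a quiet record. We then verify this belief. The opportunities of all members of a case arise at quiet records. Under this belief, each agent therefore regards all other members as non-victims, and her cutoff does not depend on $\theta_i$.

\paragraph{Conviction Probabilities:} Let $\kappa$ be a calendar history that ends with the report date of agent $i$. Suppose that she opens a case whose conviction probability is $q\in[0,1/2]$. Non-members have no influence and stay silent, as do members who follow a silent member. Any other member $j$ accuses with probability $F_{j,\theta_j}(r)$, where $r$ is the conviction probability after her accusation. The map $r\mapsto rF_{j,0}(r)$ is continuous and strictly increasing. By backward induction, the conviction probability $A_\kappa(q)$ just after the case opens is continuous and strictly increasing in $q$, vanishes at $q=0$, and does not depend on $L$.

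We choose $q=q_\kappa$ by backward induction on $\kappa$. Let $Z_\kappa$ be the conviction probability if $i$ leaves the record quiet. We require that $A_\kappa(q)>Z_\kappa$ and
\begin{equation}\label{B5}
L\,A_\kappa(q)\,G_{i,0}\Big(\frac{1-A_\kappa(q)}{A_\kappa(q)-Z_\kappa}\Big)=\tilde w(\kappa).
\end{equation}
The same equation at later histories gives $Z_\kappa=O(1/L)$. The left side is continuous, tends to zero as $A_\kappa(q)\downarrow Z_\kappa$, and tends to infinity with $L$ for each fixed $q>0$. For large $L$ there is thus a solution, with $q_\kappa\to0$. All cutoffs in use tend to infinity. So accusation probabilities vanish, and the likelihood ratio of every accusation that agent $j$ makes with positive probability tends to $R_j$. Refinement \ref{R1} holds because victims and non-victims use the same cutoffs.

\paragraph{The Principal's Incentives:} For a plan $\sigma$, let $S$ be the set of offenses it commits if the record stays quiet. This set depends on the calendar, and whether $j\in S$ is determined at $s_j$. Offenses committed after a case opens do not affect the verdict. By (\ref{B5}),
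\[
U(\sigma)\to\E\Big[\sum_{j\in S}v_j-\sum_t\tilde w_t\prod_{j\in S\text{ pending at }t}R_j\Big].
\]
By Lemma \ref{Lw}, adding offense $j$ at a quiet record $g$ changes this limit by at most
\[
p_g\big(v_j-(R_j-1)(d_j+\eta)\big)<0 .
\]
There are finitely many plans. For large $L$, removing an offense at a quiet record therefore strictly raises $U$. Optimal plans commit no such offense, and plans that are optimal subject to a constraint at $g$ commit none except possibly at $g$. Take any optimal $\mu$ and any associated conjectures satisfying Refinement \ref{R2}, left unchanged at records of probability zero. They yield the beliefs assumed above, so we have an equilibrium.

Offenses occur only after an accusation, so their expected number vanishes. Both $U(\mu)$ and $U(\emptyset)=-W$ converge to $-(M+n\eta)$. Letting $\eta\to0$ sufficiently slowly as $L\to\infty$ completes the proof. \qed

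\section{Proof of Theorem \ref{T2}}

Number the agents in the order of their reports. A plan is now a set $S$ of victims. Let $x_i$ and $y_i$ be the accusation probabilities of agent $i$, as a non-victim and as a victim, when all her predecessors have accused. Let $I_i=y_i/x_i$ when $x_i>0$.

\subsection{Existence}

We construct an equilibrium in which the judge convicts only at $N=n$, with probability $q$. Nobody accuses after a silence. Fix $1<I_-<R<I_+$. For $I\in[I_-,I_+]$ and a probability vector $\lambda$ on the agents, let the principal choose among $\emptyset$ and the singletons, with $\mu(\{i\})/\mu(\emptyset)=l^*\lambda_i/I$. Define
\[
D_i=\frac{1+l^*\sum_{j\ne i}\lambda_j}{1+l^*\sum_{j<i}\lambda_j+(l^*/I)\sum_{j>i}\lambda_j}\in[1,1+l^*].
\]
For $0<q<1/(1+l^*)$, define recursively
\[
r_n=q,\qquad x_i=F_0(D_ir_i),\qquad y_i=F_1(r_i),\qquad r_{i-1}=x_ir_i .
\]
The number $r_0$ is continuous in $(q,\lambda,I)$, strictly increasing in $q$, and at most $q$. For fixed $q$ it is bounded below by the positive value obtained when every $D_i$ equals one. For large $L$, the equation
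\begin{equation}\label{C1e}
Lr_0(I-1)=1
\end{equation}
thus has a unique solution $q(\lambda,I)$, which is continuous and tends to zero uniformly. This makes each $I_i$ a continuous function of $(\lambda,I)$.

Map $(\lambda,I)$ to the set of pairs $(\lambda',I')$ such that $\lambda'$ is supported on $\arg\min_iI_i$ and $I'$ is the point of $[I_-,I_+]$ closest to $\min_iI_i$. Kakutani's theorem gives a fixed point. Let $j$ be the last agent with $\lambda_j>0$ there. Then $D_j=1$, so $\min_iI_i=I_j=F_1(r_j)/F_0(r_j)$, which lies in $(I_-,I_+)$ for large $L$. Hence $I_i\ge I$ for all $i$, with equality when $\lambda_i>0$. In particular, Refinement \ref{R1} holds.

By (\ref{C1e}), the principal's payoff from $S$ is
\begin{equation}\label{C2e}
u(S)=|S|-\frac{\prod_{i\in S}I_i}{I-1}.
\end{equation}
A first offense costs at least $1$, with equality on the support of $\lambda$. Each further offense costs at least $I>1$. So $\mu$ is optimal, and $\{i\}$ is the best set containing $i$. A victim therefore believes that she is the only one, and expects her accusation to lead to conviction with probability $r_i$.

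After $i-1$ accusations, a non-victim $i$ assigns relative weight $1$ to $\emptyset$, weight $l^*\lambda_j$ to each $\{j\}$ with $j<i$, and weight $l^*\lambda_j/I$ to each $\{j\}$ with $j>i$. Her accusation leads to conviction with probability $r_i$ in the first two cases and $Ir_i$ in the third. The average is $D_ir_i$, as required. Finally, the judge's posterior odds equal $l^*$ at $N=n$ and are at most $l^*$ at smaller $N$. Thus (\ref{app}) holds.

\subsection{Properties of Every Equilibrium}

Take any sequence of equilibria with $L\to\infty$. The conviction probability under $S$ is
\[
P(S)=\sum_{k=1}^n\big(q(k)-q(k-1)\big)\prod_{i\le k,\ i\in S}y_i\prod_{i\le k,\ i\notin S}x_i .
\]

\paragraph{Step 1: All Outcomes Are on Path} Agent $1$ does not accuse when $z_1<0$, so $N=0$ has positive probability. Since $q(0)=0$, condition (\ref{app}) implies $\mu(\emptyset)>0$. Hence
\begin{equation}\label{C3e}
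LP(S)\ge W+|S|\quad\text{for all }S,\text{ with equality on the support of }\mu .
\end{equation}
Applied to singletons, this gives $y_i>x_i$ for all $i$. Applied to $\{n\}$, it also gives $q(n)>q(n-1)$ and $x_i>0$ for $i<n$. Then $x_n>0$ by (\ref{cut}). An agent whose predecessors all accused thus has $A>Z$ under any belief, so $y_i\le G_1(0)<1$. Every value of $N$ therefore has positive probability under every $S$. Since $q(n)>0$, some offense has positive probability. Let $i$ and $j$ be the first and the last agent who is a victim with positive probability.

\paragraph{Step 2: $q(i-1)=0$} This is given if $i=1$. If $i>1$, the outcome $N=0$ is uninformative, so the prior probability of guilt is at most $\pi^*$. The outcome $N=i-1$ consists of uninformative accusations followed by the silence of $i$. It strictly lowers the probability of guilt, so the judge acquits.

\paragraph{Step 3: $P(\emptyset)\to0$} Suppose that $P(\emptyset)\ge\eta>0$ along a subsequence. Take $S$ in the support of $\mu$ with $i\in S$. By (\ref{C3e}), $P(S)-P(S\setminus\{i\})\le1/L$ and $P(S\setminus\{i\})\ge\eta$. By Step 2, $P(S)/P(S\setminus\{i\})=I_i$. Hence $I_i\to1$.

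The accusations before $i$ are uninformative. As a victim and as a non-victim, she therefore expects her accusation to lead to conviction with probabilities
\[
A^1=\frac{\E[P(S)\mid i\in S]}{x_1\cdots x_{i-1}\,y_i},\qquad
A^0=\frac{\E[P(S)\mid i\notin S]}{x_1\cdots x_{i-1}\,x_i}.
\]
Both lie in $[\eta,1]$, and their ratio tends to one by (\ref{C3e}). Along a further subsequence they have a common limit $A>0$. But then $I_i=F_1(A^1)/F_0(A^0)\to F_1(A)/F_0(A)>1$, a contradiction.

\paragraph{Step 4: $q(j-1)=0$} By Step 3 and Lemma \ref{Lc}, $q(n)\to0$. For large $L$ the posterior is thus at most $\pi^*$ at every $N$. Reports after $j$ are uninformative and $y_j>x_j$, so the posterior at $N=j-1$ is strictly below that at $N=j$. The judge therefore acquits at $N=j-1$.

\paragraph{Step 5: Limits} By Step 4, $P(S)=P(\emptyset)\prod_{k\in S}I_k$ for all $S\subseteq\{1,\dots,j\}$. By (\ref{C3e}), $I_k\ge1+1/W$ for $k\le j$. If such an $S$ has $|S|\ge2$, then $LP(S)\ge W(1+1/W)^{|S|}>W+|S|$. So the principal commits at most one offense, and every agent whom he targets has $I_k=I_j=1+1/W$.

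Agent $j$ knows that no later agent is a victim. Whatever she has observed, she expects her accusation to lead to conviction with the same probability $r\in(0,q(n)]$. Hence $I_j=F_1(r)/F_0(r)\to R$ and $W\to1/(R-1)$. This limit is $M$, because only one offense can be selected. Finally, $q(n)\in(0,1)$, so the probability $\pi$ of an offense satisfies $I_j\,\pi/(1-\pi)=l^*$. Thus $\pi\to\underline\pi$. \qed

\section{Proof of Theorem \ref{T3}}

The offenses of an episode are all pending at its first report, so at most one of them can be selected. Every offense of a later episode arises after that report. The offenses reported first in each episode can therefore all be selected, and $M=m/(R-1)$.

In each episode, take the equilibrium of Section C.1 for the corresponding number of agents. Let the principal draw his sets of victims independently across episodes and without regard to the record. Let each agent ignore the reports of other episodes.

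All offenses of an episode are chosen before its first report. The payoff from any plan is therefore the sum over episodes of the expectation of the corresponding function $u$ in (\ref{C2e}). Both $\mu$ and $\emptyset$ maximize every term, so both are optimal.

We next choose the conjecture of an agent $j$ who is unexpectedly victimized at a record $g$. Take a best plan with $\sigma(g)=1$. Modify it so that it commits no other offense in $j$'s episode and none in later episodes. All reports that precede the first report of $j$'s episode belong to earlier episodes. The modification thus changes neither the probability of $g$ nor the payoffs from earlier episodes. It weakly raises the remaining payoffs, because $\emptyset$ maximizes $u$ and $\{j\}$ maximizes $u$ among sets containing $j$. We take the modified plan as her conjecture, and Refinement \ref{R2} holds.

Under each conjecture, an agent's report does not affect the expected sentence in other trials. Her belief about her own episode is the one in Section C.1, and we keep that belief at records of probability zero. Her incentives are thus unchanged, as are the posteriors of the judges. This gives an equilibrium. By Theorem \ref{T2}, each episode contributes $1/(R-1)$ to the limit of $W$ and $\underline\pi$ to the limiting expected number of offenses. \qed

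\section{Proof of Proposition \ref{P2}}

We may restrict attention to equilibria with $\E[K]<1$. Then $\mu(\emptyset)\ge1-\E[K]>0$, so $\emptyset$ is optimal and $L\,\E[Q]=W+\E[K]$. Condition (\ref{std}) gives $(1-\E[K])W\le(1-\pi^*)(W+\E[K])$, that is,
\begin{equation}\label{E1}
\E[K]\ge\frac{\pi^*W}{W+1-\pi^*}.
\end{equation}
The right side is strictly increasing in $W$ and equals $\underline\pi$ at $W=1/(R-1)$. Statement 1 now follows from Theorem \ref{T1}.

For Statement 2, suppose that $\limsup\E[K]\le\underline\pi$ along a subsequence. By (\ref{E1}), $\limsup W\le1/(R-1)$. Fix an agent $j$, with accusation probabilities $x\le y$. Let $A(S)$ and $Z(S)$ be the conviction probabilities under $S$ when she accuses and when she does not, and let $\Delta=A-Z\ge0$. The function $A$ is nondecreasing in $S$, by monotonicity of $Q$ and Refinement \ref{R1}. Superscripts $1$ and $0$ denote expectations under her conjectures $\nu^1$ and $\nu^0$ as a victim and as a non-victim.

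Optimality of $\emptyset$ gives
\begin{equation}\label{E2}
L(y-x)\Delta(\emptyset)\ge1 .
\end{equation}
For $S$ in the support of $\nu^1$, we have $U(S)\ge U(\{j\})$ and $U(S\setminus\{j\})\le U(\emptyset)$. Subtracting gives $\Delta(S)\le\Delta(\emptyset)$, so $\Delta^1\le A(\emptyset)$.

Next, $L(Z^0+x\Delta^0)=C(\nu^0)\le W+n$. Since $x\ge G_0(1/\Delta^0)$ whenever $\Delta^0>0$, we get $Z^0=O(1/L)$ and $A^0\to0$. Hence $A(\emptyset)\to0$. Similarly, $LZ^1\le C(\nu^1)\le LA(\emptyset)+n$, so $A^1\to0$ and $y\to0$. Now (\ref{E2}) shows that $LA(\emptyset)\to\infty$, and thus $Z^0=o(A^0)$. Condition (\ref{cut}) gives $y\le G_1\big((1-o(1))/A(\emptyset)\big)$ and $x\ge G_0\big((1+o(1))/A^0\big)$. By Assumption \ref{A1} and $A^0\ge A(\emptyset)$,
\begin{equation}\label{E3}
\frac yx\le\big(R+o(1)\big)\,\frac{G_0(1/A(\emptyset))}{G_0(1/A^0)}\le R+o(1).
\end{equation}
On the other hand, (\ref{E2}) gives $1\le(y/x-1)\,LxA(\emptyset)\le(y/x-1)W$. Since $\limsup W\le1/(R-1)$, it follows that $y/x\to R$ and that both $LxA(\emptyset)$ and $W$ tend to $1/(R-1)$. Because $\gamma>0$, (\ref{E3}) then forces $A^0/A(\emptyset)\to1$.

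These conclusions hold for every $j$. The part of $W$ that arises when some agent is silent therefore vanishes, and the part that arises from unanimous accusations tends to $1/(R-1)$. Counting only unanimous accusations, we obtain
\[
\liminf C(S)\ge\frac{R^{|S|}}{R-1},\qquad\quad \liminf\frac{A(\{i\})}{A(\emptyset)}\ge R\quad\text{for }i\ne j .
\]
The first bound exceeds $1/(R-1)+|S|$ when $|S|\ge2$, so the principal eventually commits at most one offense. Moreover, $A^0\ge A(\emptyset)+\mu(\{i\})\big(A(\{i\})-A(\emptyset)\big)$, so the second bound gives $\mu(\{i\})\to0$ for $i\ne j$. Since $n\ge2$ and $j$ is arbitrary, $\E[K]\to0$. This contradicts (\ref{E1}), because $W\to1/(R-1)$. \qed

\end{document}
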